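# SHARP QUASI-POLYNOMIAL RECOVERY RATES FOR THE LATENT SCHATTEN TT NORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The latent Schatten TT norm is designed for sums of tensors that are each low-rank in one tensor train (TT) unfolding. We ask whether minimizing it recovers such a sum. In general it does not, even without noise, and we determine by how much it fails. For order $K=2h\ge4$ and Gaussian measurements with oversampling factor $\omega$, the worst-case relative error is $\exp(-\Theta((\log\omega)^{h/(h-1)}))$. For $K=2h+1$, the exponent is divided by $(\log\log\omega)^{1/(h-1)}$. The upper bound holds for all weights and dimensions without incoherence, and the lower bound holds for equal weights. For noisy tensor completion, the analysis improves the known rate $N^{-1/2}$ to a rank-based rate $N^{-1+o(1)}$.

***Index Terms—*** tensor recovery, TT decomposition, latent Schatten norm, subgradient, statistical performance

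## 1. INTRODUCTION

Convex methods for low-rank recovery replace a rank by a norm. For matrices this costs only a constant factor: nuclear norm minimization is exact once the number of Gaussian measurements exceeds a constant multiple of the degrees of freedom [1]. For tensors, the latent Schatten norm [2] describes the data as a mixture of components, each low-rank in one mode. Wang et al. [3] carried this model over to the unfoldings of the TT decomposition [4]. They bounded the completion error through the norm of the true tensor and left a bound through its rank open.

Behind that problem lies a more basic question. *If a tensor is exactly a low-rank mixture, does the latent Schatten TT norm treat it as low-rank?* The decomposition that attains the norm need not be the low-rank one. Moreover, the TT unfoldings are nested, so their Lagrange multipliers do not commute. We show that this produces a loss that grows with the length of the train.

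The paper makes three contributions. First, we define an effective rank at accuracy $\epsilon$ and prove that it exceeds the rank of the mixture by a factor smaller than any power of $1/\epsilon$. Second, we construct mixtures that attain this factor, up to a constant in the exponent, in every order $K\ge4$. For them the loss exceeds every power of $\log(1/\epsilon)$. Third, we derive the sharp noiseless recovery rate and a nearly fast rate for the completion estimator of [3].

## 2. PRELIMINARIES AND RELATED WORK

**Notations.** Tensors belong to $V_1\otimes\cdots\otimes V_K$, where $V_k=\mathbb R^{d_k}$. For a *cut* $k\in[K-1]$, let $V_{\le k}$ and $V_{>k}$ be the products of the first $k$ and of the remaining spaces. Their dimensions are $d_{\le k}$ and $d_{>k}$, and $\mathbf T_{<k>}$ is the corresponding unfolding of $\mathcal T$. Put $D=\prod_kd_k$, $\hat d_k=\min\{d_{\le k},d_{>k}\}$ and $\tilde d_k=d_{\le k}+d_{>k}$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. A matrix acting on some modes is extended by the identity on the others. Positive constants $c,C$ and implied constants depend only on $K$, unless stated otherwise.

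We often use *trace counting*: a positive semidefinite (PSD) quadratic form of trace $t$ is at most $a\|\mathbf v\|^2$ on a subspace of codimension at most $t/a$.

**Latent Schatten TT norm.** For weights $\gamma_k>0$, the norm of [3] and its dual are

$$\|\mathcal T\|_\star=\min_{\mathcal T=\sum_k\mathcal X^{(k)}}\sum_{k=1}^{K-1}\gamma_k\|\mathbf X^{(k)}_{<k>}\|_*,\qquad \|\mathcal Z\|_\star^*=\max_k\gamma_k^{-1}\|\mathbf Z_{<k>}\|.$$

**Earlier guarantees.** The squared-error bound of [3] decays as $N^{-1/2}$ in the sample size, as do the risk bounds for mode-wise latent norms in [5]. The rank-based denoising bound of [2] puts extra spectral constraints on the components and does not vanish with the noise. In [6], components are recovered from their fully observed sum under incoherence. The analysis in [7] concerns the overlapped TT norm. We know of no earlier fast rate for arbitrary TT mixtures.

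**Earlier tools.** The algebraic form of an optimal decomposition (Lemma 2) was used by Cadilhac [8] and by Cadilhac and Ricard [9] for noncommutative Khintchine inequalities. With two cuts it is a Sylvester equation, for which low-rank data cause a logarithmic loss and Cauchy matrices are the standard examples [10]. Lemma 5 and the first case of Lemma 9 are in that spirit. Our results concern three or more nested cuts.

## 3. THE EFFECTIVE RANK

### 3.1. Definition and basic properties

We call $\mathcal T$ a *mixture of ranks* $(r_k)$ if $\mathcal T=\sum_k\mathcal X^{(k)}$ with $\operatorname{rank}\mathbf X^{(k)}_{<k>}\le r_k$.

**Definition 1.** *Let $R(\mathcal T)$ be the least value of $\sum_k\gamma_k^2r_k$ over such representations. The effective rank of $\mathcal T$ at accuracy $\epsilon\in[0,1)$ is*

$$R_\epsilon(\mathcal T)=\min\{\|\mathcal Z\|_F^2:\ \|\mathcal Z\|_\star^*\le1,\ \langle\mathcal Z,\mathcal T\rangle\ge(1-\epsilon)\|\mathcal T\|_\star\}.$$

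For a matrix with $\gamma_1=1$, both $R$ and $R_0$ equal the rank.

**Lemma 1.** *The components of a mixture of ranks $(r_k)$ can be chosen mutually orthogonal. Hence $\|\mathcal T\|_\star\le\sqrt{R(\mathcal T)}\,\|\mathcal T\|_F$.*

*Proof.* Let $U_k$ be the column space of $\mathbf X^{(k)}_{<k>}$, and set

$$Q_0=0,\qquad Q_k=Q_{k-1}\otimes V_k+U_k\subseteq V_{\le k}.\tag{1}$$

The orthogonal complement of $Q_{k-1}\otimes V_k$ in $Q_k$ has dimension at most $r_k$. Projecting the columns of $\mathbf T_{<k>}$ onto it gives the new $k$-th component. The inequality follows by Cauchy–Schwarz. ∎

**Lemma 2.** *Let $\mathcal Z$ be a subgradient of the norm at a tensor with optimal decomposition $\sum_k\mathcal X^{(k)}$. There are PSD matrices $\mathbf A_k,\mathbf B_k$, with the same nonzero eigenvalues, such that*

$$\mathbf X^{(k)}_{<k>}=\mathbf A_k\mathbf Z_{<k>}=\mathbf Z_{<k>}\mathbf B_k.$$

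*Their ranges lie in the left and right singular spaces of $\mathbf Z_{<k>}$ for the singular value $\gamma_k$.*

*Proof.* Optimality forces $\langle\mathcal Z,\mathcal X^{(k)}\rangle=\gamma_k\|\mathbf X^{(k)}_{<k>}\|_*$. For the compact SVD $\mathbf X^{(k)}_{<k>}=\mathbf{USV}^\top$, this gives $\mathbf Z_{<k>}\mathbf V=\gamma_k\mathbf U$ and $\mathbf Z_{<k>}^\top\mathbf U=\gamma_k\mathbf V$. Take $\mathbf A_k=\mathbf{USU}^\top/\gamma_k$ and $\mathbf B_k=\mathbf{VSV}^\top/\gamma_k$. ∎

The next lemma replaces the usual decomposability argument.

**Lemma 3.** *If $\mathcal T\ne0$ and $\|\mathcal T+\Delta\|_\star\le(1+\epsilon)\|\mathcal T\|_\star$, then*

$$\|\Delta\|_\star\le C\big(\sqrt{R_\epsilon(\mathcal T)}\,\|\Delta\|_F+\epsilon\|\mathcal T\|_\star\big).$$

*Proof.* Let $\mathcal Z$ attain $z=R_\epsilon(\mathcal T)$. Its left and right singular spaces $E_k,E_k'$ at cut $k$, for singular values above $\gamma_k/2$, have dimension at most $4z/\gamma_k^2$. So $R\le8Kz$ on the subspace $S=\sum_k(E_k\otimes V_{>k}+V_{\le k}\otimes E'_k)$.

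By duality, $\Delta=\Delta_1+\Delta_2$ with $\Delta_1\in S$ and $\|\Delta_2\|_\star=\langle\mathcal Y,\Delta\rangle$, for some $\mathcal Y\perp S$ in the dual unit ball. Both $\mathcal Z\pm\mathcal Y/2$ lie in that ball. The minus sign gives $\langle\mathcal Y/2,\mathcal T\rangle\ge-\epsilon\|\mathcal T\|_\star$. Testing $\mathcal T+\Delta$ against $\mathcal Z+\mathcal Y/2$ then gives

$$a:=\|\Delta_2\|_\star\le2\sqrt z\|\Delta\|_F+6\epsilon\|\mathcal T\|_\star.$$

For each $k$, move the leading $\lfloor z/\gamma_k^2\rfloor$ singular terms of the $k$-th optimal component of $\Delta_2$ into $\Delta_1$. Now $R(\Delta_1)\le9Kz$, $\|\Delta_2\|_\star\le a$ and $\|\Delta_2\|_F\le a/\sqrt z$. Lemma 1 yields $\|\Delta\|_\star\le3\sqrt{Kz}\|\Delta\|_F+(3\sqrt K+1)a$. ∎

### 3.2. Problem formulation

**The observation model.** We observe $y_i=\langle\mathcal T,\mathcal X_i\rangle+\sigma\xi_i$ for $i\in[N]$, written $\mathbf y=\mathfrak X(\mathcal T)+\sigma\boldsymbol\xi$. In the *Gaussian model*, the entries of the $\mathcal X_i$ are independent standard normal variables and $\sigma=0$. In the *completion model*, the $\mathcal X_i$ are independent uniformly chosen coordinate tensors. The $\xi_i$ are then i.i.d., independent of the design, centered, sub-exponential and of unit variance.

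**The estimators.** For the two models we study, respectively,

$$\hat{\mathcal T}\in\operatorname{argmin}\{\|\mathcal L\|_\star:\ \mathfrak X(\mathcal L)=\mathbf y\},\tag{2}$$

$$\hat{\mathcal T}\in\operatorname{argmin}\{\|\mathbf y-\mathfrak X(\mathcal L)\|_2:\ \|\mathcal L\|_\infty\le\alpha,\ \|\mathcal L\|_\star\le\rho\}.\tag{3}$$

The second is the estimator of [3]. With $\Gamma=\max_k\tilde d_k/\gamma_k^2$, a mixture has at most $\Gamma R(\mathcal T)$ parameters, so $N/(\Gamma R(\mathcal T))$ is the oversampling factor.

Throughout, $h=\lfloor K/2\rfloor$ and $L=\log(1/\epsilon)\ge3$. The answer is governed by

$$\varphi_K(L)=\begin{cases}L^{1-1/h},&K=2h,\\ L^{1-1/h}(\log L)^{1/h},&K=2h+1.\end{cases}$$

## 4. UPPER BOUND

Let $K\ge4$. After rescaling the weights and the tensor, assume $R(\mathcal T)=\|\mathcal T\|_\star=1$, and fix a mixture attaining $R(\mathcal T)$.

For $\lambda>0$, let $\mathcal Z=\mathcal Z_\lambda$ maximize $\langle\mathcal Z,\mathcal T\rangle-\frac\lambda2\|\mathcal Z\|_F^2$ over the dual unit ball. It is a subgradient at $\mathcal T-\lambda\mathcal Z$, so Lemma 2 gives

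$$\mathcal T=(\mathbf A+\mathbf B)\mathcal Z,\qquad \mathbf A=\lambda\mathbf I+\sum_{k\le h}\mathbf A_k,\qquad \mathbf B=\sum_{k>h}\mathbf B_k.\tag{4}$$

Here $\mathbf A$ acts on $V_{\le h}$ and $\mathbf B$ on $V_{>h}$, so they commute. Define

$$n(s)=\langle\mathcal Z,(\mathbf A+\mathbf B)(\mathbf A+\mathbf B+s\mathbf I)^{-1}\mathcal Z\rangle,\qquad m_k(s)=\gamma_k^2\,\#\{\text{eigenvalues of }\mathbf A_k\text{ above }s\}.$$

Then

$$n(s)\le1/s,\qquad \|\mathcal Z\|_F^2\le2n(\lambda),\qquad m_k(s)\le2n(s).\tag{5}$$

The first two bounds follow from (4). For the third, operator monotonicity of $x/(x+s)$ and Lemma 2 give $n(s)\ge\gamma_k^2\operatorname{tr}\mathbf A_k(\mathbf A_k+s\mathbf I)^{-1}$.

The *mass* of a subspace $J\subseteq V_{\le k}$ is $\mu(J)=\|\mathbf P_J\mathbf Z_{<k>}\|_F^2$, where $\mathbf P_J$ is the orthogonal projector. Mass is monotone and is unchanged by $J\mapsto J\otimes V_{k+1}$. Adding one dimension to $J$ increases it by at most $\gamma_k^2$. With $Q_k$ from (1), put

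$$\mathbf S_k=(s+\lambda)\mathbf I+\mathbf A_1+\dots+\mathbf A_k,\qquad \mu_k(s)=\mu(\mathbf S_k^{-1}Q_k).$$

With the modes reversed, the row spaces of the components at cuts $k>h$ generate a subspace $Q'\subseteq V_{>h}$ in the same way. Let $\mu'(s)$ be the mass of $(\mathbf B+s\mathbf I)^{-1}Q'$, defined by projecting rows. By construction,

$$\mathcal T\in Q_h\otimes V_{>h}+V_{\le h}\otimes Q'.\tag{6}$$

Three lemmas relate these quantities. The first handles the noncommuting multipliers one at a time. It applies equally to the reversed cuts.

**Lemma 4.** *We have $\mu_1(s)\le1$. For $2\le k\le h$ and $b\ge1$,*

$$\mu_k(s)\le20b^2\mu_{k-1}(s)+m_k(bs)+1.$$

*Proof.* The first claim holds because $\gamma_1^2r_1\le1$. For the second, let $J=(\mathbf S_{k-1}^{-1}Q_{k-1})\otimes V_k$. Split $\mathbf A_k=\mathbf A'+\mathbf A''$ into its spectral parts at most $bs$ and above $bs$, and put $\mathbf F=(\mathbf S_{k-1}+\mathbf A')^{-1}\mathbf A'$.

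Removing $\mathbf A''$ changes $\mathbf S_k^{-1}$ by a matrix of rank at most $\operatorname{rank}\mathbf A''$. So $\mathbf S_k^{-1}Q_k$ lies in the sum of $(\mathbf I-\mathbf F)J$ and a space of dimension at most $r_k+\operatorname{rank}\mathbf A''$. The latter adds mass at most $1+m_k(bs)$.

Let $\mathbf W=\mathbf Z_{<k>}/\gamma_k$. By Lemma 2, $\mathbf{WW}^\top$ dominates the projector onto the range of $\mathbf A_k$. Hence $\|\mathbf{Fv}\|\le b\|\mathbf W^\top\mathbf v\|$. Trace counting gives $J'\subseteq J$, of codimension at most $4b^2\mu(J)/\gamma_k^2$, on which $\|\mathbf W^\top\mathbf v\|\le\|\mathbf v\|/(2b)$. On $J'$,

$$\|(\mathbf I-\mathbf F)\mathbf v\|\ge\tfrac12\|\mathbf v\|,\qquad \|\mathbf W^\top(\mathbf I-\mathbf F)\mathbf v\|\le2b\|\mathbf W^\top\mathbf v\|.$$

Thus $\mu((\mathbf I-\mathbf F)J')\le16b^2\mu(J)$. The discarded dimensions add at most $4b^2\mu(J)$. ∎

**Lemma 5.** *For all $s>0$, $-s\,n'(s)\le\mu_h(s)+\mu'(s)$.*

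*Proof.* Put $f(x,y)=s(x+y)/((x+s)(y+s))\in[0,1]$, and

$$\mathcal Y=f(\mathbf A,\mathbf B)\mathcal Z=s(\mathbf A+s\mathbf I)^{-1}(\mathbf B+s\mathbf I)^{-1}\mathcal T.$$

By (6), $\mathcal Y$ lies in a subspace onto which the projection of $\mathcal Z$ has squared norm at most $\mu_h+\mu'$. Therefore

$$\|\mathcal Y\|_F^2\le\langle\mathcal Y,\mathcal Z\rangle\le\|\mathcal Y\|_F\sqrt{\mu_h+\mu'},$$

and so $\langle\mathcal Y,\mathcal Z\rangle\le\mu_h+\mu'$. Finally, $f(x,y)\ge s(x+y)/(x+y+s)^2$ gives $\langle\mathcal Y,\mathcal Z\rangle\ge-sn'(s)$. ∎

For even orders, the middle cut obeys a stronger estimate. This removes the factor $\log L$.

**Lemma 6.** *Let $K=2h$, $b\ge8$, and let $j_0\in[1,b]$ be an integer. Put $t_j=b^{j+6}s$ and $\nu=\mu_{h-1}+\mu'+1$. Then*

$$m_h(s)\le2\sum_{j=1}^{j_0}m_h(b^js)+b^{16}\sum_{j=1}^{j_0}\nu(t_j)+2b^8n(t_{j_0}).$$

*Proof.* Let $\mathbf W=\mathbf Z_{<h>}/\gamma_h$, and let $E$ be the spectral subspace of $\mathbf A_h$ for $(s,bs]$. For $\mathbf e\in E$, the vector $\mathbf f=\mathbf W^\top\mathbf e$ satisfies $\|\mathbf f\|=\|\mathbf e\|$ and $\mathbf{Wf}=\mathbf e$. Define PSD contractions

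$$\mathbf G_j=t_j(\mathbf A-\mathbf A_h+t_j\mathbf I)^{-1},\qquad \mathbf H_j=t_j(\mathbf B+t_j\mathbf I)^{-1}$$

and quadratic forms

$$u_j=\mathbf e^\top(\mathbf I-\mathbf G_j)\mathbf e+\mathbf f^\top(\mathbf I-\mathbf H_j)\mathbf f,\qquad q_j=\mathbf e^\top(\mathbf G_j-\mathbf G_j^2)\mathbf e+\mathbf f^\top(\mathbf H_j-\mathbf H_j^2)\mathbf f.$$

Let $\mathbf P_j$ and $\mathbf P'_j$ project onto $\mathbf G_jQ_h$ and $\mathbf H_jQ'$. The masses of these spaces sum to at most $\nu(t_j)$. By operator monotonicity, $u_j$ has trace at most $2n(t_j)/\gamma_h^2$ on $E$. Consider the following conditions, the first two for every $j\le j_0$:

1. $\|\mathbf P_j\mathbf e\|^2+\|\mathbf P'_j\mathbf f\|^2\le b^{-16}\|\mathbf e\|^2$.
2. $\mathbf G_j(\mathbf I-\mathbf P_j)\mathbf e$ is orthogonal to the eigenvectors of $\mathbf A_h$ with eigenvalue above $b^js$.
3. $u_{j_0}\le b^{-8}\|\mathbf e\|^2$.

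They hold on subspaces of $E$ whose codimensions, multiplied by $\gamma_h^2$, are at most $b^{16}\nu(t_j)$, $m_h(b^js)$ and $2b^8n(t_{j_0})$. Also $\gamma_h^2\dim E=m_h(s)-m_h(bs)$. So if the lemma fails, some unit vector $\mathbf e\in E$ satisfies all the conditions.

By (4),

$$\mathbf G_j\mathbf T_{<h>}\mathbf H_j/\gamma_h=t_j\boldsymbol\Phi_j+\mathbf G_j\mathbf A_h\mathbf W\mathbf H_j,\qquad \boldsymbol\Phi_j=(\mathbf I-\mathbf G_j)\mathbf W\mathbf H_j+\mathbf G_j\mathbf W(\mathbf I-\mathbf H_j).$$

By (6), this bilinear form vanishes on the pair $(\mathbf I-\mathbf P_j)\mathbf e$, $(\mathbf I-\mathbf P'_j)\mathbf f$. Condition 2 lets us replace $\mathbf A_h$ by its spectral part $\mathbf A^{(j)}$ at most $b^js$. The resulting matrix has norm at most $3t_j$, so condition 1 gives

$$t_j\,\mathbf e^\top\boldsymbol\Phi_j\mathbf f+(\mathbf G_j\mathbf e)^\top\mathbf A^{(j)}\mathbf W\mathbf H_j\mathbf f\le6b^{-8}t_j.\tag{7}$$

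On the other hand,

$$\mathbf e^\top\boldsymbol\Phi_j\mathbf f=\mathbf e^\top\mathbf G_j\mathbf e+\mathbf f^\top\mathbf H_j\mathbf f-2(\mathbf G_j\mathbf e)^\top\mathbf W\mathbf H_j\mathbf f\ge q_j\ge0.$$

Hence $q_j\le b^{-6}+6b^{-8}$. The scalar inequality $\frac x{x+t}-\frac x{x+bt}\le\frac{bxt}{(x+t)^2}$ gives $u_j\le u_{j+1}+bq_j$. With condition 3 and $j_0\le b$, we obtain $u_1\le2b^{-4}$. Therefore

$$\|\mathbf e-\mathbf G_1\mathbf e\|+\|\mathbf f-\mathbf H_1\mathbf f\|\le\sqrt{2u_1}\le2b^{-2}.$$

For $j=1$, the left side of (7) is thus at least $\mathbf e^\top\mathbf A_h\mathbf e-2s/b>s-2s/b$. The right side is $6s/b$. This contradicts $b\ge8$. ∎

**Theorem 1.** *For $K\ge4$, all dimensions, all weights and every tensor $\mathcal T$,*

$$R_\epsilon(\mathcal T)\le R(\mathcal T)\exp(C\varphi_K(L)).$$

*Proof.* Fix $p\in(0,1/2]$ and put $M=\sup_{s>0}s^pn(s)<\infty$. For every $\theta\in(0,1/2]$ and $k\le h$,

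$$\mu_k(s)\le\theta Ms^{-p}+\theta^{-C/p^{k-1}}.\tag{8}$$

This follows by induction on $k$: use (5), apply Lemma 4 with $b=(4/\theta)^{1/p}$, and apply the induction hypothesis with $\theta/(40b^2)$. The same bound holds for $\mu'$, with $k=K-1-h$.

*Odd $K$.* Take $\theta=p/4$ and $\Lambda=\theta^{-C/p^{h-1}}$. For $s\le1$, Lemma 5 gives $-sn'(s)\le2(\theta M+\Lambda)s^{-p}$. Integrating up to $1$ and using (5) gives $M\le1+M/2+2\Lambda/p$. Thus

$$\log M\le Cp^{1-h}\log(1/p).\tag{9}$$

*Even $K$.* Take $b=5^{1/p}$, $j_0=\lceil11/p\rceil\le b$, $\theta=b^{-20}$ and $\Lambda=\theta^{-C/p^{h-2}}$. Put $M'=\sup_ss^pm_h(s)$. Since $\sum_{j\ge1}b^{-pj}=1/4$, Lemma 6 for $s\le1$ and (5) for $s>1$ give

$$M'\le M'/2+b^{17}(2\theta M+3\Lambda)+2b^{-3}M.$$

Lemma 4 with parameter $1$ gives $\mu_h\le20\mu_{h-1}+m_h+1$. Integrating Lemma 5 therefore yields

$$M\le1+(21\theta M+22\Lambda+M')/p.$$

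Substitute the bound on $M'$. As $1/p\le b$ and $b\ge25$, the coefficient of $M$ on the right is below $1/2$. Hence $M\le Cb^{18}\Lambda$, that is,

$$\log M\le Cp^{1-h}.\tag{10}$$

Let $M_p\ge1$ be the bound on $M$ from (9) or (10). It does not depend on $\lambda$, and (5) gives $\|\mathcal Z_\lambda\|_F^2\le2M_p\lambda^{-p}$.

The maximum value $F(\lambda)$ of the problem defining $\mathcal Z_\lambda$ satisfies $F(0)=1$ and $F'(\lambda)=-\|\mathcal Z_\lambda\|_F^2/2$. Thus

$$\langle\mathcal Z_\lambda,\mathcal T\rangle\ge F(\lambda)\ge1-2M_p\lambda^{1-p}.$$

Taking $\lambda=(\epsilon/(2M_p))^2$ gives $R_\epsilon(\mathcal T)\le4M_p^2e^{2pL}$. Now choose $p=\min\{1/2,\varphi_K(L)/L\}$. ∎

For a single component the factor is smaller:

$$R_\epsilon(\mathcal T)\le5L\min_k\gamma_k^2\operatorname{rank}\mathbf T_{<k>}.\tag{11}$$

Indeed, normalize this minimum to $1$ and split (4) at the minimizing cut instead of $h$. The two masses in Lemma 5 are then at most $1$ and $0$. So $n(s)\le1+\log(1/s)$ for $s\le1$, and the last step above applies with $\lambda=\epsilon^2$.

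## 5. LOWER BOUND

In this section all $\gamma_k=1$. We build the subgradient first, in a symmetric version of the canonical form of a tensor train [11].

**Definition 2.** *A balanced train of order $K\ge3$ consists of cores $\mathbf G_k(i)\in\mathbb R^{b_{k-1}\times b_k}$, for $2\le k\le K-1$ and $i\in[d_k]$, and diagonal matrices $0\prec\boldsymbol\Sigma_k\preceq\mathbf I$ and $0\preceq\boldsymbol\Lambda_k\preceq\mathbf I$, for $k\in[K-1]$. We require*

$$\sum_i\mathbf G_k(i)^\top\boldsymbol\Sigma_{k-1}\mathbf G_k(i)=\boldsymbol\Sigma_k,\qquad \sum_i\mathbf G_k(i)\boldsymbol\Sigma_k\mathbf G_k(i)^\top=\boldsymbol\Sigma_{k-1},\tag{12}$$

*together with $\boldsymbol\Sigma_k\boldsymbol\Lambda_k=\boldsymbol\Lambda_k$ and invertibility of $\boldsymbol\Lambda_1$ and $\boldsymbol\Lambda_{K-1}$. We set $d_1=b_1$ and $d_K=b_{K-1}$.*

*The size of the train is $\min_k\operatorname{rank}\boldsymbol\Lambda_k$. It has extent $H\ge2$ if all $b_k,d_k\le H$ and all $\boldsymbol\Sigma_k\succeq\mathbf I/H$.*

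By (12), $m:=\operatorname{tr}\boldsymbol\Sigma_k^2$ does not depend on $k$. Hence $m=d_1=d_K\ge\operatorname{rank}\boldsymbol\Lambda_k$. Define

$$\mathcal Z(i_1,\dots,i_K)=[\mathbf G_2(i_2)\cdots\mathbf G_{K-1}(i_{K-1})]_{i_1i_K}.$$

Cutting this product gives $\mathbf Z_{<k>}=\mathbf L_k\mathbf R_k^\top$, where $\mathbf L_k$ and $\mathbf R_k$ are the left and right partial products and $\mathbf L_1=\mathbf R_{K-1}=\mathbf I$. The *tensor of the train* is

$$\mathcal T=\sum_k\mathcal X^{(k)},\qquad \mathbf X^{(k)}_{<k>}=\mathbf L_k\boldsymbol\Lambda_k\mathbf R_k^\top.\tag{13}$$

**Lemma 7.** *The tensor $\mathcal Z$ is a subgradient at $\mathcal T$, with $\|\mathcal Z\|_F^2=m$, $\|\mathcal T\|_\star\le Km$ and $\|\mathcal T\|_F\le K\sqrt m$. If $\boldsymbol\Lambda_1\succeq e^{-\ell}\mathbf I$, then*

$$\|\mathcal T+\Delta\|_\star\le\|\mathcal T\|_\star+\langle\mathcal Z,\Delta\rangle+\tfrac12e^\ell\|\Delta\|_F^2.\tag{14}$$

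*After padding with zeros, this still holds for all $\Delta\in\mathbb R^m\otimes V_{>1}$.*

*Proof.* Equation (12) gives $\mathbf L_k^\top\mathbf L_k=\mathbf R_k^\top\mathbf R_k=\boldsymbol\Sigma_k$. So $\|\mathcal Z\|_\star^*\le1$ and $\langle\mathcal Z,\mathcal X^{(k)}\rangle=\operatorname{tr}\boldsymbol\Lambda_k=\|\mathbf X^{(k)}_{<k>}\|_*$. Thus (13) is optimal, and the first claims follow. For (14), add $\Delta$ to the first component and use $2\|\mathbf X\|_*\le\operatorname{tr}\boldsymbol\Lambda_1+\operatorname{tr}(\mathbf X^\top\boldsymbol\Lambda_1^{-1}\mathbf X)$. ∎

It remains to make the high-rank components in (13) cancel down to a mixture of bounded ranks. The next lemma shows that approximate cancellation suffices. Its tolerance does not depend on how small the $\boldsymbol\Lambda_k$ are. We call a cut *inner* if $1<k<K-1$, and write $\Lambda_k(u)$ for diagonal entries.

**Lemma 8.** *There is $C_0=C_0(K)$ with the following property. Take a balanced train of extent $H$ and put $\delta=H^{-C_0}$. At the inner cuts, replace $\mathbf L_k,\mathbf R_k$ in (13) by matrices $\mathbf L'_k,\mathbf R'_k$ within entrywise distance $\delta$, and call the sum $\mathcal T'$. Suppose that*

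$$|\mathcal E(i_1,\dots,i_K)|\le\delta\,(\Lambda_1(i_1)+\Lambda_{K-1}(i_K)).\tag{15}$$

*Then there is a balanced train of extent $H^{C_0}$ whose tensor is a positive multiple of $\mathcal T'+\mathcal E$, padded with zeros, plus a mixture of ranks $2$. Its matrices $\boldsymbol\Lambda_k$ are the old ones, extended by entries $0$ or $1$.*

*Proof.* Regard the cores as a layered graph with $b_k$ states at cut $k$ and weighted edges labelled by $i$. Entries of partial products are sums over paths. By (12), all edge weights have modulus at most $1$. Let $\mathcal Z'=\mathcal Z+\mathcal E/(\Lambda_1(i_1)+\Lambda_{K-1}(i_K))$ entrywise. Using $\mathcal Z'$ in the two end terms of (13) adds exactly $\mathcal E$.

*Realizing the perturbation.* A *detour* of value $v$ between two old states, with prescribed labels, is a path through new states. Its edge weights have equal modulus and product $v$. Between adjacent cuts, a detour just adds $v$ to one edge weight. We add three groups of detours, one detour per entry to be corrected.

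1. For $k=2,\dots,K-2$ in turn, detours from cut $1$ to cut $k$ make the old columns of the left product equal to $\mathbf L'_k$.
2. For $k=K-2,\dots,2$ in turn, detours from cut $k$ to cut $K-1$ do the same for $\mathbf R'_k$.
3. Detours from cut $1$ to cut $K-1$ make the full product equal to $\mathcal Z'$.

At old states of inner cuts, detours starting at cut $1$ do not affect right products, and detours ending at cut $K-1$ do not affect left products. So no step undoes an earlier one.

All values are at most $H^{O(1)}\delta$ in modulus. Hence the new cores are entrywise within $H^{O(1)}\delta^{1/K}$ of $\mathbf G_k(i)\oplus0$. Each cut has at most $H^a$ states, where $a=a(K)$. These exponents do not depend on $C_0$.

*Restoring the balance.* Put $\tau=H^{-a}/4$ and $\boldsymbol\Sigma'_k=\boldsymbol\Sigma_k\oplus\tau\mathbf I$. Multiply the new cores by $\sqrt{1-\tau}$ and call them $\mathbf G'_k(i)$. The defects in (12) are

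$$\mathbf D_k=\boldsymbol\Sigma'_k-\sum_i\mathbf G'_k(i)^\top\boldsymbol\Sigma'_{k-1}\mathbf G'_k(i),\qquad \mathbf D'_k=\boldsymbol\Sigma'_{k-1}-\sum_i\mathbf G'_k(i)\boldsymbol\Sigma'_k\mathbf G'_k(i)^\top.$$

If all detours had value zero, their eigenvalues would lie in $[\tau/H,\tau]$. For large $C_0$, they therefore lie in $[0,2\tau]$.

Add a state $*$ at each cut, with $\Sigma$-entry $w_k>0$ given by

$$w_k^2=m+1-\operatorname{tr}(\boldsymbol\Sigma'_k)^2\in[15/16,1].$$

No detour states were added at the end cuts, so $w_1=w_{K-1}=1$. Write $\mathbf D_k=\sum\mathbf{xx}^\top$ and $\mathbf D'_k=\sum\mathbf{yy}^\top$ spectrally. Append to core $k$, each under a new label, the matrices

$$\mathbf e_*\mathbf x^\top/\sqrt{w_{k-1}},\qquad \mathbf y\mathbf e_*^\top/\sqrt{w_k},\qquad \sqrt\beta\,\mathbf e_*\mathbf e_*^\top,$$

where

$$\beta w_{k-1}w_k=w_k^2-\operatorname{tr}(\boldsymbol\Sigma'_{k-1}\mathbf D'_k)=w_{k-1}^2-\operatorname{tr}(\boldsymbol\Sigma'_k\mathbf D_k).$$

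The two expressions agree by the definition of $w_k$. They are positive because both traces are at most $1/2$. Now (12) holds exactly. Extend $\boldsymbol\Lambda_k$ by zeros, except that $\Lambda_1(*)=\Lambda_{K-1}(*)=1$.

*The new tensor.* A path through states $u_1,\dots,u_{K-1}$ contributes its weight times $\sum_k\Lambda_k(u_k)$. Paths avoiding $*$ give $(1-\tau)^{(K-2)/2}(\mathcal T'+\mathcal E)$. Paths that first visit $*$ at cut $k$ split there into an independently chosen prefix and suffix. Their weights multiply and their $\Lambda$-sums add. So together they have rank at most $2$ at cut $k$. ∎

**Lemma 9.** *For $K\ge3$ and all large $\ell$, there is a balanced train of extent $e^\ell$ and size at least $\exp(c\varphi_K(\ell))$ whose tensor is a mixture with all ranks at most $K$. All nonzero entries of its $\boldsymbol\Lambda_k$ are at least $e^{-\ell}$.*

*Proof.* In the two base cases we start from identity cores with a single label, $\boldsymbol\Sigma_k=\mathbf I$, and a common $\boldsymbol\Lambda_k=\boldsymbol\Lambda$. Tensors are then matrices.

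*Order 3.* Let $\boldsymbol\Lambda=\operatorname{diag}(s^j)_{j\le n}$, $x_j=\sqrt{2s^j}$ and $\mathcal E=\mathbf{xx}^\top-2\boldsymbol\Lambda$. Then $|\mathcal E_{ij}|\le2\sqrt s(s^i+s^j)$. Lemma 8 applies with $s=n^{-C}$ and gives ranks at most $3$. Take $n=\lfloor\sqrt\ell\rfloor$.

*Order 4.* Index the states by nonempty sets $u\subseteq[n]$, and let $\Lambda(u)=s^{\max u}$. For every $u\subseteq[n]$, with $\max\emptyset=0$, put

$$\mathbf x_u=\sum_{\max u<j\le n}\sqrt{3s^j}\,\mathbf e_{u\cup\{j\}}.$$

Give $\mathbf L'_2$ the columns $\mathbf e_u+\mathbf x_u/\sqrt{\Lambda(u)}$, and $\mathbf R'_2$ the columns $\mathbf e_u-\mathbf x_u/\sqrt{\Lambda(u)}$. Entries change by at most $\sqrt{3s}$, and

$$\mathcal E:=\mathbf x_\emptyset\mathbf x_\emptyset^\top-\mathcal T'=\sum_{u\subseteq[n]}\mathbf x_u\mathbf x_u^\top-3\boldsymbol\Lambda-\sum_{u\ne\emptyset}\sqrt{\Lambda(u)}\,(\mathbf x_u\mathbf e_u^\top-\mathbf e_u\mathbf x_u^\top).$$

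Each state occurs in exactly one $\mathbf x_u$, so the diagonal vanishes. Every nonzero entry $(v,w)$ has $\max v\ne\max w$, and therefore

$$|\mathcal E_{vw}|\le3\sqrt{\Lambda(v)\Lambda(w)}\le3\sqrt s\,(\Lambda(v)+\Lambda(w)).$$

Lemma 8 applies with $s=2^{-Cn}$. The ranks are at most $3$, the size is at least $2^n-1$, and $\Lambda(u)\ge2^{-Cn^2}$. Take $n=\lfloor c\sqrt\ell\rfloor$.

*From order $K-2$ to order $K$.* Take a train of order $K-2$ for a parameter $\ell_0$, and let $q$ be its size. Attach an identity core with a single label at each end. Share each old end matrix $\boldsymbol\Lambda$ equally between its old cut and the new cut beside it. The tensor $\mathcal T_0$ is unchanged, so it is a mixture of ranks at most $K-2$ at the *inner* cuts only. By Lemmas 1 and 7, each component can be written with at most $K-2$ terms $\mathbf{xy}^\top$ whose factors have entries of modulus at most $e^{\ell_0}$.

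Put $B=\lfloor q/K\rfloor$ and $n=\lceil\ell_0/\log B\rceil$. Take one copy of this train for each node of the complete $B$-ary tree with levels $0,\dots,n$. Form their direct sum, with block diagonal cores and shared labels. At level $j$, multiply all $\boldsymbol\Lambda_k$ by $s^j$. This is a balanced train of extent $e^{O(\ell_0)}$ and size at least $e^{\ell_0}$.

We now let each parent cancel its children. To each term $s^j\mathbf{xy}^\top$ of a level-$j$ child at cut $k$, assign its own state $u$ of the parent at that cut, with $\Lambda_k(u)>0$. This is possible because $BK\le q$. Put

$$\kappa=\sqrt{s^j/\Lambda_k(u)}\le\sqrt{2se^{\ell_0}}.$$

Add $\kappa\mathbf x$ to column $u$ of $\mathbf L_k$, and $-\kappa\mathbf y$ to column $u$ of $\mathbf R_k$. The quadratic term is $-s^j\mathbf{xy}^\top$. Hence $\mathcal T'$ equals the root copy of $\mathcal T_0$ plus the terms linear in $\kappa$.

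An entry of these linear terms has one end index in a level-$j$ child and the other in its parent. Its modulus is at most $K^2e^{\ell_0}s^{j-1/2}$, whereas

$$\Lambda_1(i_1)+\Lambda_{K-1}(i_K)\ge s^{j-1}e^{-\ell_0}/2.$$

Let $\mathcal E$ be minus the linear terms, and take $s=e^{-C\ell_0}$ with $C$ large. Lemma 8 applies and gives ranks at most $K$.

The logarithms of the extent and of the reciprocal nonzero $\Lambda$-entries are $O(n\ell_0)=O(\ell_0^2/\varphi_{K-2}(\ell_0))$. This is $O(\ell_0^{h/(h-1)})$ for even $K$, and $O(\ell_0^{h/(h-1)}/(\log\ell_0)^{1/(h-1)})$ for odd $K$. In both cases it is at most $\ell$ when $\ell_0=c\varphi_K(\ell)$ with $c$ small. ∎

**Theorem 2.** *Let $K\ge4$ and $\gamma_k=1$. For every small enough $\epsilon$, there is a mixture $\mathcal T$ with all ranks at most $K$ such that*

$$R_\epsilon(\mathcal T)\ge\exp(c\varphi_K(L)).$$

*Proof.* Apply Lemma 9 with $\ell=L/2$, and let $\mathcal Z'$ attain $R_\epsilon(\mathcal T)$. Put $\Delta=e^{-\ell}(\mathcal Z'-\mathcal Z)$ in (14), and use $\langle\mathcal Z',\mathcal T+\Delta\rangle\le\|\mathcal T+\Delta\|_\star$. This gives $\|\mathcal Z'-\mathcal Z\|_F^2\le2e^\ell\epsilon Km\le m/4$. Hence $\|\mathcal Z'\|_F^2\ge m/4$. ∎

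By (14), the norm is differentiable at this low-rank mixture. After generic orthogonal changes of basis in the modes, every entry of its gradient $\mathcal Z$ is nonzero. Norm minimization then fails to complete the tensor even when only one entry is missing.

## 6. STATISTICAL PERFORMANCE

We first determine the number of Gaussian measurements needed for relative error $\epsilon$.

**Theorem 3.** *Consider estimator (2) in the Gaussian model, with $K\ge4$.*

*(a) For all weights and dimensions, let $N\ge\Gamma r\exp(C\varphi_K(L))$. With probability at least $1-e^{-cN}$, every $\mathcal T$ with $R(\mathcal T)\le r$ and every solution satisfy $\|\hat{\mathcal T}-\mathcal T\|_F\le\epsilon\|\mathcal T\|_F$.*

*(b) Let $\gamma_k=1$ and $r=K^2$, let $\epsilon$ be small enough, and let all $d_k=d\ge1/\epsilon$. There is $\mathcal T$ with $R(\mathcal T)\le r$ for which the following holds. If $N\le\Gamma r\exp(c\varphi_K(L))$, then with probability at least $1/2$ every solution has $\|\hat{\mathcal T}-\mathcal T\|_F>\epsilon\|\mathcal T\|_F$.*

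*Proof.* (a) Gordon's theorem [12] states that $\ker\mathfrak X$ misses a closed subset of the unit sphere of Gaussian width at most $\sqrt N/2$, with probability at least $1-e^{-cN}$. A standard Gaussian tensor $\mathcal G$ has $\mathbb E\|\mathbf G_{<k>}\|\le\sqrt{2\tilde d_k}$, so $\mathbb E\|\mathcal G\|_\star^*\le C\sqrt\Gamma$. Thus, with that probability,

$$\|\Delta\|_F\le C\sqrt{\Gamma/N}\,\|\Delta\|_\star\qquad\text{for all }\Delta\in\ker\mathfrak X.$$

For $\Delta=\hat{\mathcal T}-\mathcal T$, Lemmas 1 and 3 now give

$$\|\Delta\|_F\le C\sqrt{\Gamma R_\epsilon(\mathcal T)/N}\,\|\Delta\|_F+C\epsilon\sqrt{\Gamma r/N}\,\|\mathcal T\|_F.$$

Theorem 1 completes the proof of (a).

(b) Pad the tensor of Theorem 2 with zeros, and let $S=\mathbb R^m\otimes V_{>1}$. Since $\Gamma\le2d^{K-1}$, a small $c$ ensures $N\le\dim S/2$. Let $\mathcal P$ be the projection of $\mathcal Z$ onto $S\cap\ker\mathfrak X$. This is a uniformly random subspace of $S$ of at least half its dimension. So $\|\mathcal P\|_F^2\ge m/2$ with probability at least $1/2$.

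The tensor $\mathcal T-e^{-\ell}\mathcal P$ is feasible. On that event, the subgradient inequality and (14) give

$$\|\mathcal T\|_\star-\sqrt m\,\|\hat{\mathcal T}-\mathcal T\|_F\le\|\hat{\mathcal T}\|_\star\le\|\mathcal T\|_\star-e^{-\ell}m/4.$$

The relative error is therefore at least $e^{-\ell}/(4K)=\sqrt\epsilon/(4K)>\epsilon$. ∎

Inverting $\log\omega\asymp\varphi_K(L)$, with $\omega=N/(\Gamma r)$, gives the rates in the abstract. For order four, the worst-case error is $\omega^{-\Theta(\log\omega)}$.

We turn to noisy completion. Here constants may also depend on the sub-exponential norm of the noise.

**Theorem 4.** *Consider estimator (3) in the completion model, with $K\ge4$, $\|\mathcal T\|_\infty\le\alpha$ and $N\ge2\max_k\hat d_k\log^3\tilde d_k$. Suppose that*

$$\omega:=\frac N{\Gamma R(\mathcal T)\log D}\ge e^6,\qquad \|\mathcal T\|_\star\le\rho\le(1+\omega^{-1/2})\|\mathcal T\|_\star.$$

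*For any $\delta\in(0,1)$, with probability at least $1-\delta$, every solution satisfies*

$$\frac{\|\hat{\mathcal T}-\mathcal T\|_F^2}D\le\frac{C(\alpha\vee\sigma)^2}{\delta^2}\cdot\frac{\exp(C\varphi_K(\log\omega))}{\omega}.$$

*Proof.* Take $\epsilon=\omega^{-1/2}$, $\psi=\exp(C\varphi_K(\log\omega))$ and $t\ge t_0:=(\alpha\vee\sigma)\sqrt{\psi/\omega}$. Let $S_t$ consist of all $\Delta$ with $\mathcal T+\Delta$ feasible and $\|\Delta\|_F\le t\sqrt D$. On $S_t$ we have $\|\Delta\|_\infty\le2\alpha$. Lemmas 1 and 3 and Theorem 1 also give $\|\Delta\|_\star\le Ct\sqrt{R(\mathcal T)\psi D}$. Put

$$f(\Delta)=\frac{\|\mathfrak X(\Delta)\|_2^2-2\sigma\langle\boldsymbol\xi,\mathfrak X(\Delta)\rangle}N,\qquad Y=\sup_{\Delta\in S_t}\Big(\frac{\|\Delta\|_F^2}D-f(\Delta)\Big)\ge0.$$

Under our condition on $N$, Lemma 6 of [13] states that

$$\mathbb E\Big\|\frac1N\sum_i\xi_i(\mathbf X_i)_{<k>}\Big\|\le C\sqrt{\frac{\log\tilde d_k}{N\hat d_k}},$$

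and the same holds with Rademacher signs in place of the $\xi_i$. Since $1/\hat d_k\le\tilde d_k/D$, both averages have expected dual norm at most $C\sqrt{\Gamma\log D/(ND)}$. Symmetrization and the contraction inequality [14] now give $\mathbb EY\le Ctt_0$.

The function $f$ is convex, $f(0)=0$ and $f(\hat{\mathcal T}-\mathcal T)\le0$. If the error exceeds $t\sqrt D$, scaling it down to that length shows that $Y\ge t^2$. Apply Markov's inequality with $t=Ct_0/\delta$. ∎

For equal weights, the bound of [3] combined with Lemma 1 has order $\omega^{-1/2}$. Theorem 4 gives $\omega^{-1+o(1)}$. It also supplies the TT-rank bound asked for in [3]. By (11), the same proof works with $R(\mathcal T)$ replaced by $\min_k\gamma_k^2\operatorname{rank}\mathbf T_{<k>}$ and the exponential factor replaced by $\log\omega$.

## 7. CONCLUSION

At accuracy $\epsilon$, the latent Schatten TT norm can inflate the rank of a mixture by $\exp(\Theta(\varphi_K(\log(1/\epsilon))))$, and by no more. In every order $K\ge4$, its worst-case noiseless error therefore decays faster than any power of the oversampling factor, but only quasi-polynomially. The constants depend on $K$, and the lower bound is proved for equal weights. The completion bound needs a radius close to the true norm, and we do not claim that its subpolynomial factor is sharp.

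## References

[1] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE TIT*, vol. 57, no. 4, pp. 2342–2359, 2011.

[2] R. Tomioka and T. Suzuki, "Convex tensor decomposition via structured Schatten norm regularization," in *NIPS*, 2013, pp. 1331–1339.

[3] A. Wang, X. Song, X. Wu, Z. Lai, and Z. Jin, "Latent Schatten TT norm for tensor completion," in *ICASSP*, 2019.

[4] I. V. Oseledets, "Tensor-train decomposition," *SIAM Journal on Scientific Computing*, vol. 33, no. 5, pp. 2295–2317, 2011.

[5] K. Wimalawarne, M. Sugiyama, and R. Tomioka, "Multitask learning meets tensor factorization: task imputation via convex optimization," in *NIPS*, 2014, pp. 2825–2833.

[6] C. Li, M. E. Khan, Z. Sun, G. Niu, B. Han, S. Xie, and Q. Zhao, "Beyond unfolding: Exact recovery of latent convex tensor decomposition under reshuffling," arXiv:1805.08465.

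[7] M. Imaizumi, T. Maehara, and K. Hayashi, "On tensor train rank minimization: Statistical efficiency and scalable algorithm," in *NIPS*, 2017, pp. 3930–3939.

[8] L. Cadilhac, "Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces," arXiv:1809.06091.

[9] L. Cadilhac and É. Ricard, "Sums of free variables in fully symmetric spaces," arXiv:1911.06180.

[10] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM Journal on Matrix Analysis and Applications*, vol. 38, no. 4, pp. 1227–1248, 2017.

[11] G. Vidal, "Efficient classical simulation of slightly entangled quantum computations," *Physical Review Letters*, vol. 91, 147902, 2003.

[12] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988, pp. 84–106.

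[13] O. Klopp, "Noisy low-rank matrix completion with general sampling distribution," *Bernoulli*, vol. 20, no. 1, pp. 282–303, 2014.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
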